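\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\WS}{\mathbb{WS}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{\P}{\to}}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\newcommand{\HS}{\mathrm{HS}}

\title{A sharp criterion for set-indexed and multiple sums\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of $N$ i.i.d.\ centered random vectors in $\R^d$ over sets from a
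pointwise separable class. The class may change with $d$, and the marks of the
summands are deterministic or independent. We give a necessary and sufficient
condition for the range of the sums to approach the Wiener spiral of the class
for all normalised increments with uniformly integrable squared norms and
covariance norm $O(\lambda_d)$, where $1/d\le\lambda_d\to0$. The condition is
$\kappa^2(\lambda_d+1/N)\to0$, where $\kappa$ measures the size of the
corresponding one-dimensional sums. For a fixed non-trivial class, i.i.d.\ marks
and increments with bounded moments of some order above two, convergence holds
for all sample sizes $N(d)\to\infty$ if and only if the covariance norm tends to
zero and the empirical process of the class is bounded in mean. Without the
additional moment, convergence can fail for a Donsker class.
\end{abstract}

\section{Introduction}

The \emph{Wiener spiral} of a family $\M$ of measurable sets with respect to a
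probability measure $\mu$ is the space $\WS(\M,\mu)$ obtained by equipping $\M$
with the distance
\[
  \rho_\mu(A,B):=\mu(A\triangle B)^{1/2}=\|\1_A-\1_B\|_{L_2(\mu)}.
\]
The boxes $[0,t_1]\times\dots\times[0,t_m]\subset[0,1]^m$ and the Lebesgue
measure give the $m$-variate spiral $\WS_m$. Kabluchko and Marynych~\cite{KM}
identified $\WS_1$ as the Gromov--Hausdorff limit of square integrable random
walks whose dimension tends to infinity. Heavy tails were treated in~\cite{KMR},
and $\ell_p$-distances in~\cite{Jin}. Jin, Marynych and Molchanov~\cite{JMM}
introduced the general spiral and proved convergence to it in two cases: for
multiple sums with a fixed number $m$ of indices, and for sums with i.i.d.\ marks
over a fixed Vapnik--\v{C}hervonenkis (VC) class. In both cases the increments
have uncorrelated components.

Here we determine how far their theorem extends. We allow arbitrary independent
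marks and arbitrary pointwise separable classes, both depending on the dimension.
A single number attached to the marks and the class decides whether convergence
holds for all normalised, uniformly square integrable increments whose covariance
norms vanish at a prescribed rate. For isotropic increments of this kind and $N$
summands, the VC dimension may be $o(\min(d,N))$. For multiple sums on
$\{0,\dots,n\}^m$, the number of indices may be $o(\min(d,n))$. For a fixed class
we obtain the exact condition that replaces the VC property in~\cite{JMM}. It
neither implies nor follows from the Donsker property.

The upper bound behind these results concerns the distortion of a set by a random
matrix with independent columns. For general sets of coefficient vectors, such
bounds were proved by Plan and Vershynin~\cite{PV} for subgaussian columns of
unit length. Bartl and Mendelson~\cite{BM} obtained them with a logarithmic loss,
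under a thin-shell condition and moment conditions up to order $\log N$. Sparse
matrices were treated in~\cite{BDN}, also with logarithmic factors. Our bound is
restricted to indicator coefficients, but it needs only second moments and has no
logarithmic factor.

Section~\ref{sec:setup} contains the statements. The distortion bound is proved
in Section~\ref{sec:bound} by decoupling and chaining, and the criterion in
Section~\ref{sec:criterion}. Sections~\ref{sec:MS} and~\ref{sec:SI} deal with
multiple sums and with set-indexed sums over a fixed class.

\section{Setup and main results}\label{sec:setup}

For every $d$, fix an integer $N=N(d)$, with $N\to\infty$ as $d\to\infty$, a
measurable space $M$, and independent \emph{marks} $u_1,\dots,u_N$ in $M$. The
marks need not be identically distributed and may be deterministic. Let $\mu$ be
the average of their laws. Let $\M$ be a non-empty class of measurable subsets of
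$M$. We always assume that $\M$ is \emph{pointwise separable}: each of its
indicators is a pointwise limit of a sequence of indicators from one countable
subclass. All these objects may depend on $d$, which we usually suppress.

Let $X_1,\dots,X_N$ be independent copies of a random vector $X=X^{(d)}$ in
$\R^d$, independent of the marks. Put
\[
  S(A):=\sum_{j=1}^N X_j\1_A(u_j),\qquad \MM_d:=\{S(A):A\in\M\}\subset\R^d .
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. We ask when
\begin{equation}\label{eq:GH}
  \dGH\big(N^{-1/2}\MM_d,\WS(\M,\mu)\big)\pto0\quad\text{as }d\to\infty .
\end{equation}
The Gromov--Hausdorff distance $\dGH$ between bounded pseudometric spaces is half
the infimum of the distortions of correspondences, see~\cite[Section~7.3]{BBI}.
Passing to metric quotients or completions does not change it, and it is at least
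half the difference of the diameters. The distance in~\eqref{eq:GH} is at most
$\Delta_d^{1/2}/2$, where
\[
  \Delta_d:=\sup_{A,B\in\M}\big|N^{-1}\|S(A)-S(B)\|^2-\mu(A\triangle B)\big|.
\]

Let $\Sigma=\Sigma_d$ be the covariance matrix of $X$, and consider the following
conditions.
\begin{itemize}
\item[(a)] $\E X=0$ and $\E\|X\|^2=1$.
\item[(b)] The matrix $\Sigma$ is diagonal.
\item[(c)] The variables $\|X^{(d)}\|^2$, $d\ge1$, are uniformly integrable.
\item[(d)] $\|\Sigma_d\|\to0$ as $d\to\infty$.
\end{itemize}
Together they are equivalent to the assumptions of~\cite{JMM,KM}. None of our
convergence results uses (b). Under (a), we have $1/d\le\|\Sigma\|\le1$ and
$\|\Sigma\|_{\HS}^2\le\|\Sigma\|$.

Our measure of complexity is
\begin{equation}\label{eq:kappa}
  \kappa=\kappa_d:=\max\bigg\{1,\ \sup_\xi N^{-1/2}\,
  \E\sup_{A\in\M}\Big|\sum_{j=1}^N\xi_j\1_A(u_j)\Big|\bigg\}.
\end{equation}
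Here $\xi$ ranges over symmetric real random variables with $\E\xi^2=1$, and the
$\xi_j$ are independent copies of $\xi$, independent of the marks. Clearly,
$1\le\kappa\le\sqrt N$.

Given numbers $\lambda_d\ge1/d$ with $\lambda_d\to0$, we call a sequence of
increments $(X^{(d)})$ \emph{admissible} if it satisfies (a), (c) and
$\|\Sigma_d\|=O(\lambda_d)$.

\begin{theorem}\label{thm:main}
Let $1/d\le\lambda_d\to0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\kappa_d^2\,(\lambda_d+1/N)\to0$.
\item[(ii)] $\E\Delta_d\to0$ for all admissible increments.
\item[(iii)] Relation~\eqref{eq:GH} holds for all admissible increments.
\item[(iv)] Relation~\eqref{eq:GH} holds for all admissible increments that
  satisfy (b).
\end{itemize}
\end{theorem}

The necessity of (i) refers to all admissible increments at once; we do not claim
it for each particular sequence. Sufficiency comes from a non-asymptotic
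inequality. Below, $C$ and $c$ are positive absolute constants unless stated
otherwise. Put
\[
  Q(A,B):=\sum_{i\ne j}\langle X_i,X_j\rangle\1_A(u_i)\1_B(u_j).
\]

\begin{theorem}\label{thm:bound}
Under (a) alone,
\begin{equation}\label{eq:Qbound}
  N^{-1}\E\sup_{A,B\in\M}|Q(A,B)|
  \le C\big(\kappa\|\Sigma\|_{\HS}+\kappa^2\|\Sigma\|\big),
\end{equation}
and, for every $K>0$,
\begin{equation}\label{eq:Dbound}
  \E\Delta_d\le C\Big(\kappa\|\Sigma\|_{\HS}+\kappa^2\|\Sigma\|
  +\kappa\sqrt{K/N}+\E(\|X\|^2-K)_+\Big).
\end{equation}
\end{theorem}

The two settings of~\cite{JMM} are special cases. In both, $n=n(d)\to\infty$.

\medskip\noindent
{\bf (MS):} For \emph{multiple sums}, the marks enumerate $\{0,\dots,n\}^m$, so
that $N=(n+1)^m$. The class $\M$ consists of the rectangles
$\prod_{s=1}^m\{0,\dots,k_s\}$ with $0\le k_s\le n$. We allow $m=m(d)$.

\medskip\noindent
{\bf (SI):} For \emph{set-indexed sums}, $M$, $\mu$ and $\M$ do not depend on
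$d$, and there are $N=n$ i.i.d.\ marks with law $\mu$. We write $\kappa(n)$ for
the quantity~\eqref{eq:kappa} and $\mu_n$ for the empirical measure of the marks.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item Let the marks be arbitrary, and let $\M$ have VC dimension at most
  $v_d\ge1$. If (a) and (c) hold and $v_d(\|\Sigma_d\|+1/N)\to0$,
  then~\eqref{eq:GH} holds.
\item In the (MS) setting, let $m=o(n)$ and $1/d\le\lambda_d\to0$. Then
  $\dGH(n^{-m/2}\MM_d,\WS_m)\pto0$ for all admissible increments if and only if
  $m\lambda_d\to0$.
\item In the (SI) setting, if $\sup_n\kappa(n)<\infty$, then the completion of
  $\WS(\M,\mu)$ is compact, and~\eqref{eq:GH} holds for every $n(d)\to\infty$
  under (a), (c) and (d). If $\sup_n\kappa(n)=\infty$, then~\eqref{eq:GH} fails
  for some $n(d)\to\infty$ and some increments satisfying (a)--(d).
\end{enumerate}
\end{corollary}

With constant $v_d$ and $m$, the first two parts give the main theorem
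of~\cite{JMM} without assumption (b). The $U$-process estimate
in~\cite[Section~4]{JMM} is linear in the entropy exponent of the class, and so
has order $v\|\Sigma\|^{1/2}$ for VC dimension $v$. In comparison,
\eqref{eq:Qbound} gives $C(v\|\Sigma\|)^{1/2}$ whenever $v\|\Sigma\|\le1$.

Under slightly stronger integrability, more classes are allowed, and the
criterion applies to each individual sequence of increments.

\begin{theorem}\label{thm:moment}
In the (SI) setting, let $\mu(A\triangle B)>0$ for some $A,B\in\M$. Fix
increments satisfying (a) and $\sup_d\E\|X^{(d)}\|^q<\infty$ for some $q>2$.
Then~\eqref{eq:GH} holds for every $n(d)\to\infty$ if and only if (d) holds and
\begin{equation}\label{eq:B}
  \sup_n\sqrt n\,\E\sup_{A\in\M}|\mu_n(A)-\mu(A)|<\infty .
\end{equation}
In this case the completion of $\WS(\M,\mu)$ is compact.
\end{theorem}

Every $\mu$-Donsker class satisfies~\eqref{eq:B}, see~\cite[Section~2.3]{VW}.
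Our last statement provides examples. Let $N_{[\,]}(\delta)$ be the least number
of brackets $\{A:B^-\subset A\subset B^+\}$ with
$\mu(B^+\setminus B^-)\le\delta$ needed to cover $\M$.

\begin{proposition}\label{prop:examples}
Consider the (SI) setting.
\begin{enumerate}
\item If $\int_0^1(\log N_{[\,]}(t^2))^{1/2}\,dt<\infty$, then
  $\sup_n\kappa(n)<\infty$.
\item Let $\M$ consist of the closed convex subsets of $[0,1]^k$, and let $\mu$
  be the Lebesgue measure. For $k=2$, the sequence $\kappa(n)$ is bounded. For
  $k\ge4$, we have $\kappa(n)^2\asymp n^{(k-3)/(k+1)}$, so that (i) reads
  $n^{(k-3)/(k+1)}\lambda_d\to0$.
\item There is a countable class that is not Donsker and has
  $\sup_n\kappa(n)\le2$.
\item There is a countable Donsker class with $\sup_n\kappa(n)=\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
By part~4 and Corollary~\ref{cor}, the moment assumption of
Theorem~\ref{thm:moment} cannot be replaced by (c). The underlying phenomenon,
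that square integrable multipliers can destroy the central limit theorem in a
Banach space, is due to Ledoux and Talagrand~\cite{LT86}. We need an example made
of indicators and construct one directly.
\end{remark}

\section{Proof: The distortion bound}\label{sec:bound}

Throughout, $\eps,\eps_1,\eps_2,\dots$ are random signs, $g_1,g_2,\dots$ are
standard Gaussian variables, and $U_1,U_2,\dots$ have law $\mu$. They are
independent of each other and of everything else. We use the standard
symmetrization and contraction inequalities from~\cite[Chapters~4 and~6]{LT91},
and the Efron--Stein and bounded differences inequalities
from~\cite[Theorems~3.1 and~6.2]{BLM}.

By pointwise separability and monotone convergence, we may assume in this section
that $\M$ is finite. The quantities $\kappa$ and $\beta_p$ in our bounds only
decrease on passing to a subclass. We regard $\delta_u=(\1_A(u))_{A\in\M}$ as a
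vector in $\R^{\M}$, with the maximum norm $|\cdot|_{\M}$. For $a\in\R^N$, define
the seminorms
\[
  Z(a):=\Big|\sum_{i=1}^N\eps_ia_i\delta_{U_i}\Big|_{\M},\qquad z(a):=\E Z(a).
\]

The first lemma is a version of Le Cam's Poissonization inequality,
cf.~\cite[Section~3.5]{VW}. It lets us pass between the given marks and i.i.d.\
ones.

\begin{lemma}\label{lem:mix}
Let $V_1,\dots,V_N$ be independent centered random vectors in a
finite-dimensional normed space. Let $W_1,W_2,\dots$ be i.i.d., with law equal to
the average of the laws of the $V_j$. Let $L=N$, or let $L$ be an independent
Poisson variable with mean $N$. Then
$\E|\sum_{j\le N}V_j|\le2\,\E|\sum_{i\le L}W_i|$.
\end{lemma}

\begin{proof}
The sum of the $W_i$ has the law of $\sum_j\sum_{l\le n_j}V_{j,l}$. Here the
$V_{j,l}$ are independent copies of $V_j$, and $(n_1,\dots,n_N)$ is an
independent vector, which is either uniform multinomial or has i.i.d.\ Poisson
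entries of mean one. The conditional expectation of this double sum given
$(V_{j,1})_{j\le N}$ is $\P\{n_1\ge1\}\sum_jV_{j,1}$. Since
$\P\{n_1\ge1\}\ge1-e^{-1}$, Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:type}
For all $a\in\R^N$, we have $z(a)\le6\kappa\|a\|$.
\end{lemma}

\begin{proof}
Let $\|a\|=1$ and $\xi=\eps\sqrt Na_J$, where $J$ is uniform on $\{1,\dots,N\}$.
Then $\E\xi^2=1$. The vectors $\sqrt N\eps_ja_j\delta_{U_j}$, $j\le N$, have the
same average law as the vectors $\xi_j\delta_{u_j}$, $j\le N$. Apply the Poisson
case of Lemma~\ref{lem:mix} to the first family, and represent the Poisson sum
through the second family as in the proof of that lemma. This gives
\[
  \sqrt N z(a)\le2\sum_{l\ge1}\E\Big|\sum_{j=1}^N
  \xi_{j,l}\1_{\{n_j\ge l\}}\delta_{u_{j,l}}\Big|_{\M},
\]
where the $(\xi_{j,l},u_{j,l})$ are independent copies of $(\xi_j,u_j)$. For
fixed $l$, the weights $\xi_{j,l}\1_{\{n_j\ge l\}}$ are i.i.d.\ and symmetric,
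with second moment $\P\{n_1\ge l\}\le1/l!$. Hence the right-hand side is at most
$2\kappa\sqrt N\sum_{l\ge1}(l!)^{-1/2}\le6\kappa\sqrt N$.
\end{proof}

To cover Theorems~\ref{thm:bound} and~\ref{thm:moment} at once, we keep track of
the failure of the inequality $z(a)\le\sqrt p\,\|a\|$. For
$p\in\{1,2,4,8,\dots\}$ and $y\in[0,\infty)^N$, put
\begin{align*}
  \eta_p(y)&:=\sup\big\{z(a)-\sqrt p\,\|a\|:\ |a_i|\le y_i\text{ for all }i\big\},\\
  \beta_p&:=N^{-1/2}\sum_{l\ge0}\E\,\eta_{2^lp}(\|X_1\|,\dots,\|X_N\|).
\end{align*}
The function $\eta_p$ is non-negative, continuous and positively homogeneous. By
Lemma~\ref{lem:type},
\begin{equation}\label{eq:beta0}
  \beta_p=0\quad\text{if }p\ge36\kappa^2 .
\end{equation}
For $s>0$, let $h_s(x):=\min(x^2/s,|x|)$. This function is $2$-Lipschitz and
vanishes at zero.

The next lemma treats large and small coordinates separately, a device familiar
from multiplier processes, see~\cite{Men}.

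\begin{lemma}\label{lem:chain}
Let $T\subset\R^N$ be finite and non-empty, with $|a_i|\le y_i$ for all $a\in T$
and all $i$. Put $w(T):=\E\max_{a\in T}|\sum_ig_ia_i|$. Then, for all $p$ and $s$
as above,
\[
  \E\max_{a\in T}Z(a)\le C\Big(ps+\max_{a\in T}\sum_{i=1}^Nh_s(a_i)+w(T)\Big)
  +2\sum_{l\ge0}\eta_{2^lp}(y).
\]
\end{lemma}

\begin{proof}
Talagrand's majorizing measure theorem~\cite[Theorem~2.4.1]{Tal} provides sets
$T_k\subset T$ of cardinality at most $2^{2^k}$ and maps $\pi_k:T\to T_k$ such
that
\begin{equation}\label{eq:MM}
  \max_{a\in T}\sum_{k\ge0}2^{k/2}\|a-\pi_ka\|\le Cw(T).
\end{equation}
Since $T$ is finite, $\pi_ka=a$ for large $k$. Write $p=2^{k_0}$ and
$a^\flat:=(a_i\1_{\{|a_i|\le s\}})_{i\le N}$. Put
\[
  L_{k_0}:=\{a^\flat:a\in T_{k_0}\},\qquad
  L_k:=\{\pi_ka-\pi_{k-1}a:a\in T\},\quad k>k_0 .
\]
Each $L_k$ has at most $2^{2^{k+1}}$ elements.

Changing one pair $(\eps_i,U_i)$ changes $Z(b)$ by at most $2|b_i|$. Therefore
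$\P\{Z(b)>z(b)+t\|b\|\}\le e^{-t^2/2}$ for $t>0$. Let $V\ge0$ be the least number
such that
\[
  Z(b)\le z(b)+V2^{k/2}\|b\|\quad\text{for all }k\ge k_0,\ b\in L_k .
\]
For $v\ge3$, the union bound gives
$\P\{V>v\}\le\sum_{k\ge0}\exp(-2^kv^2/4)$. Thus $\E V\le C$.

If $k>k_0$ and $b\in L_k$, then $|b_i|\le2y_i$, and so
\[
  Z(b)\le(1+V)2^{k/2}\|b\|+2\eta_{2^k}(y).
\]
For $b\in T_{k_0}$, we use $\sqrt p\,\|b^\flat\|\le ps+\|b^\flat\|^2/s$ to get
\[
  Z(b)\le\sum_{i:|b_i|>s}|b_i|+(1+V)\sqrt p\,\|b^\flat\|+\eta_p(y)
  \le(1+V)\Big(ps+\sum_ih_s(b_i)\Big)+\eta_p(y).
\]
Add these bounds along the decomposition
$a=\pi_{k_0}a+\sum_{k>k_0}(\pi_ka-\pi_{k-1}a)$, apply~\eqref{eq:MM}, and take
expectations.
\end{proof}

From now on assume (a), and put $G:=\sum_{i\le N}g_iX_i$. Then
\begin{equation}\label{eq:G}
  \E\|G\|^2=N,\qquad \E\|\Sigma^{1/2}G\|^2=N\|\Sigma\|_{\HS}^2 .
\end{equation}

\begin{lemma}\label{lem:chevet}
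For every non-empty bounded set $\Theta\subset\R^d$,
\[
  \E\sup_{\theta\in\Theta,\,A\in\M}|\langle S(A),\theta\rangle|
  \le C\Big(\sqrt{pN}\sup_{\theta\in\Theta}\|\Sigma^{1/2}\theta\|
  +\E\sup_{\theta\in\Theta}|\langle G,\theta\rangle|
  +\sqrt N\beta_p\sup_{\theta\in\Theta}\|\theta\|\Big).
\]
\end{lemma}

\begin{proof}
We may take $\Theta$ finite. Put $\sigma:=\max_\Theta\|\Sigma^{1/2}\theta\|$ and
$T:=\{(\langle X_i,\theta\rangle)_{i\le N}:\theta\in\Theta\}$. Apply
Lemma~\ref{lem:mix}, with $L=N$, to the vectors
$V_j=(\langle X_j,\theta\rangle\1_A(u_j))_{\theta,A}$, and then symmetrize. This
bounds the left-hand side by $4\,\E\max_{a\in T}Z(a)$.

Given the $X_i$, use Lemma~\ref{lem:chain} with
$y_i=\|X_i\|\max_\Theta\|\theta\|$. We have
$\E w(T)=\E\max_\Theta|\langle G,\theta\rangle|$, and the sum of the $\eta$-terms
has mean $\sqrt N\beta_p\max_\Theta\|\theta\|$. Furthermore,
$\E h_s(\langle X,\theta\rangle)\le\sigma^2/s$. Symmetrization, contraction and
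the comparison of signs with Gaussian variables now yield
\[
  \E\max_{\theta\in\Theta}\sum_ih_s(\langle X_i,\theta\rangle)
  \le\frac{N\sigma^2}{s}
  +8\,\E\max_{\theta\in\Theta}\Big|\sum_i\eps_i\langle X_i,\theta\rangle\Big|
  \le\frac{N\sigma^2}{s}+C\,\E\max_{\theta\in\Theta}|\langle G,\theta\rangle|.
\]
Finally, $\inf_{s>0}(ps+N\sigma^2/s)=2\sigma\sqrt{pN}$.
\end{proof}

We now decouple $Q$ and apply Lemma~\ref{lem:chevet} to one factor with the other
held fixed. This way of handling a quadratic process follows Krahmer, Mendelson
and Rauhut~\cite{KMRau}.

\begin{proposition}\label{prop:Q}
For every $p\in\{1,2,4,8,\dots\}$,
\[
  N^{-1}\E\sup_{A,B\in\M}|Q(A,B)|
  \le C\big(\sqrt p\,\|\Sigma\|_{\HS}+p\|\Sigma\|+\beta_p+\beta_p^2\big).
\]
\end{proposition}

\begin{proof}
For $I\subset\{1,\dots,N\}$, let $S_I(A)$ be the part of $S(A)$ with indices in
$I$. Then $Q(A,B)$ is four times the average of
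$\langle S_I(A),S_{I^c}(B)\rangle$ over all $I$. Let $S'$ be an independent copy
of the process $S$, with its own marks and increments. For fixed $I$, the pair
$(S_I,S_{I^c})$ has the law of $(S_I,S'_{I^c})$. Moreover,
$\langle S_I(A),S'_{I^c}(B)\rangle$ is the conditional expectation of
$\langle S(A),S'(B)\rangle$ given $(S_I,S'_{I^c})$. By Jensen's inequality,
\[
  \E\max_{A,B}|Q(A,B)|\le4\,\E\max_{A,B}|\langle S(A),S'(B)\rangle|.
\]
Given $S'$, apply Lemma~\ref{lem:chevet} to $\Theta=\{S'(B):B\in\M\}$. The
right-hand side is then at most
\begin{equation}\label{eq:three}
  C\Big(\sqrt{pN}\,\E\max_B\|\Sigma^{1/2}S'(B)\|
  +\E\max_B|\langle G,S'(B)\rangle|+\sqrt N\beta_p\,\E\max_B\|S'(B)\|\Big),
\end{equation}
where $G$ is independent of $S'$.

Let $\mathbb B$ be the unit ball of $\R^d$. Apply Lemma~\ref{lem:chevet} to $S'$
three times: with $\Theta=\Sigma^{1/2}\mathbb B$, with $\Theta=\{G\}$
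conditionally on $G$, and with $\Theta=\mathbb B$. In the second case we use that
$\E|\langle G,\theta\rangle|\le\sqrt N\|\Sigma^{1/2}\theta\|$ for deterministic
$\theta$, and that $p\ge1$. In view of~\eqref{eq:G}, we obtain
\begin{align*}
  \E\max_B\|\Sigma^{1/2}S'(B)\|
  &\le C\sqrt N\big(\sqrt p\,\|\Sigma\|+\|\Sigma\|_{\HS}
    +\beta_p\|\Sigma\|^{1/2}\big),\\
  \E\max_B|\langle G,S'(B)\rangle|
  &\le CN\big(\sqrt p\,\|\Sigma\|_{\HS}+\beta_p\big),\\
  \E\max_B\|S'(B)\|
  &\le C\sqrt N\big(\sqrt p\,\|\Sigma\|^{1/2}+1+\beta_p\big).
\end{align*}
Substitute these bounds into~\eqref{eq:three} and use
$2\beta_p(p\|\Sigma\|)^{1/2}\le\beta_p^2+p\|\Sigma\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Choose $p$ with $36\kappa^2\le p<72\kappa^2$. Then~\eqref{eq:Qbound} follows from
Proposition~\ref{prop:Q} and~\eqref{eq:beta0}. With $Y_j:=\|X_j\|^2$, we have
\begin{equation}\label{eq:expand}
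  \|S(A)-S(B)\|^2=\sum_jY_j\1_{A\triangle B}(u_j)+Q(A,A)+Q(B,B)-2Q(A,B).
\end{equation}
The first sum has mean $N\mu(A\triangle B)$. Since
$\1_{A\triangle B}=|\1_A-\1_B|$, symmetrization and contraction give
\[
  \E\max_{A,B}\Big|\sum_jY_j\1_{A\triangle B}(u_j)-N\mu(A\triangle B)\Big|
  \le8\,\E\Big|\sum_j\eps_jY_j\delta_{u_j}\Big|_{\M}.
\]
Write $Y_j=\min(Y_j,K)+(Y_j-K)_+$, and note that $\E\min(Y_j,K)^2\le K$. Apply the
definition of $\kappa$ to the first part and the triangle inequality to the
second. This gives
\begin{equation}\label{eq:split}
  \E\Delta_d\le8\kappa\sqrt{K/N}+8\,\E(\|X\|^2-K)_+
  +4N^{-1}\E\sup_{A,B}|Q(A,B)|,
\end{equation}
and~\eqref{eq:Dbound} follows.
\end{proof}

\section{Proof: The criterion}\label{sec:criterion}

We return to general $\M$, with $|\cdot|_{\M}$ denoting the supremum norm, and
put $R:=\E|\sum_{j\le N}\eps_j\delta_{u_j}|_{\M}$.

\begin{lemma}\label{lem:R}
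We have $R^2/N\le\kappa^2\le\max(1,4R)$.
\end{lemma}

\begin{proof}
For the first inequality, take $\xi=\eps$. For the second, split $\xi$ according
to whether $|\xi|\le t$. By contraction and the bound
$\E|\xi|\1_{\{|\xi|>t\}}\le1/t$, the expectation in~\eqref{eq:kappa} is at most
$tR+N/t$. The infimum of this over $t>0$ is $2\sqrt{NR}$.
\end{proof}

\begin{lemma}\label{lem:diam}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ centered variables with variance at most
one, independent of the marks. Let $D$ be the diameter of the set
$\{N^{-1/2}\sum_j\zeta_j\1_A(u_j):A\in\M\}$. Then, for $t>0$,
\[
  \P\Big\{D<N^{-1/2}\E\Big|\sum_j\zeta_j\delta_{u_j}\Big|_{\M}-1-t\Big\}\le t^{-2}.
\]
\end{lemma}

\begin{proof}
For fixed $A_0\in\M$, we have $\E|\sum_j\zeta_j\1_{A_0}(u_j)|\le\sqrt N$. Hence
$\E D\ge N^{-1/2}\E|\sum_j\zeta_j\delta_{u_j}|_{\M}-1$. Deleting the $j$th summand
changes $D$ by at most $N^{-1/2}|\zeta_j|$, so $\operatorname{Var}D\le1$ by the
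Efron--Stein inequality. Now apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To deduce (ii) from (i), use $\|\Sigma\|_{\HS}^2\le\|\Sigma\|$
in~\eqref{eq:Dbound}, and let first $d\to\infty$ and then $K\to\infty$. The
implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear. Assume (iv), and
let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\medskip\noindent
\emph{Step 1: $\kappa^2\lambda_d\to0$.} Suppose that $\kappa^2\lambda_d\ge b>0$
along a subsequence, and put $L=64/b$. Then $\kappa\to\infty$ along this
subsequence. For its large terms $d$, choose $\xi=\xi^{(d)}$ for which the
normalised expectation in~\eqref{eq:kappa} is at least $\kappa/2$, and set
\[
  X=(L\lambda_d)^{1/2}\xi e_1+(1-L\lambda_d)^{1/2}\eps e_J ,
\]
where $J$ is independent and uniform on $\{2,\dots,d\}$. For all other $d$, let
$X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$.

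Conditions (a) and (b) hold, and $\|\Sigma\|\le\max(L,2)\lambda_d$. Condition (c)
holds because $\|X\|^2\le1+L\lambda_d\xi^2$ and $\E L\lambda_d\xi^2\to0$. Apply
Lemma~\ref{lem:diam} to the first coordinate. With probability tending to one
along the subsequence, $N^{-1/2}\MM_d$ has diameter at least
$(L\lambda_d)^{1/2}\kappa/4\ge2$. The spiral has diameter at most one, which
contradicts (iv).

\medskip\noindent
\emph{Step 2: $\kappa^2/N\to0$.} Let $\hat\mu$ be the empirical measure of the
marks. First let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Its covariance is
$d^{-1}$ times the identity, and $\kappa^2/d\to0$ by Step~1. Thus
\eqref{eq:Qbound} and~\eqref{eq:expand} show that
$\dGH(N^{-1/2}\MM_d,\WS(\M,\hat\mu))\pto0$. By (iv),
\begin{equation}\label{eq:emp}
  \dGH\big(\WS(\M,\hat\mu),\WS(\M,\mu)\big)\pto0 .
\end{equation}

Next fix $\alpha\in(0,1)$, and multiply $X$ by an independent variable that
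equals $\alpha^{-1/2}$ with probability $\alpha$ and zero otherwise. The new
increments are admissible and satisfy (b). With probability tending to one, at
most $2\alpha N$ of them are non-zero, and then their set-indexed sums take at
most $4^{\alpha N}$ values. By (iv) and~\eqref{eq:emp}, the Gromov--Hausdorff
distance between the normalised range of these sums and $\WS(\M,\hat\mu)$ tends
to zero in probability.

Consequently, with probability tending to one, $\M$ is a union of at most
$4^{\alpha N}$ subclasses within each of which
$\hat\mu(A\triangle B)\le\alpha$. This event depends only on the marks. On it,
choose one set from each subclass. The maximal inequality for finitely many
Rademacher sums gives
\[
  \E\Big[\Big|\sum_j\eps_j\delta_{u_j}\Big|_{\M}\ \Big|\ u_1,\dots,u_N\Big]
  \le\alpha N+\big(2N\log(2\cdot4^{\alpha N})\big)^{1/2}.
\]
Off this event, the left-hand side is at most $N$. Hence
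$\limsup R/N\le\alpha+2\sqrt\alpha$. Since $\alpha$ is arbitrary, $R=o(N)$, and
Lemma~\ref{lem:R} completes the proof.
\end{proof}

\section{Proof: Multiple sums}\label{sec:MS}

We prove the first two parts of Corollary~\ref{cor}. Suppose that $\M$ has VC
dimension at most $v\ge1$. Haussler's covering bound and Dudley's entropy
integral, see~\cite[Theorem~2.6.4 and Corollary~2.2.8]{VW}, give
\[
  \E\Big|\sum_j\eps_ja_j\delta_{x_j}\Big|_{\M}\le C\sqrt v\,\|a\|
\]
for all deterministic points $x_j$ and weights $a_j$. Conditioning on the marks
and on the $|\xi_j|$, we obtain $\kappa\le C\sqrt v$. Part~1 now follows
from~\eqref{eq:Dbound}.

Consider the (MS) setting with $m=o(n)$. We show that $\kappa^2\asymp m$. Among
any $m+1$ points, select a maximiser of each coordinate. A rectangle from $\M$
that contains the selected points contains all the points. So the VC dimension is
at most $m$, and $\kappa^2\le Cm$.

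For the lower bound, put $h=\lfloor(n+1)/(2m)\rfloor$. For large $d$, we have
$h\ge(n+1)/(4m)$. The sets
\[
  D_s:=\big\{i\in\{0,\dots,n\}^m:\ i_s>n-h,\ i_r\le n-h\text{ for }r\ne s\big\},
  \quad1\le s\le m,
\]
are disjoint, and each has $h(n+1-h)^{m-1}\ge N/(8m)$ points. Attach independent
signs to the lattice points. Let $k_s=n$ if the signs in $D_s$ have a positive
sum, and let $k_s=n-h$ otherwise. The rectangle with corner $(k_1,\dots,k_m)$
contains $D_s$ in the first case and misses it in the second. It is independent
of the signs outside $\bigcup_sD_s$. By Khintchine's inequality,
\[
  R\ge\sum_{s=1}^m\E\Big(\sum_{i\in D_s}\eps_i\Big)_+\ge c\sqrt{mN}.
\]
Thus $\kappa^2\ge cm$ by Lemma~\ref{lem:R}. Since $m/N\to0$, condition (i) is
equivalent to $m\lambda_d\to0$.

It remains to identify the limit and the normalisation. Map the rectangle with
corner $(k_s)$ to the box $\prod_s[0,(k_s+1)/(n+1)]$. This embeds $\WS(\M,\mu)$
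isometrically into $\WS_m$, and its image is a $(m/(n+1))^{1/2}$-net. Also,
$N^{1/2}/n^{m/2}=(1+1/n)^{m/2}\to1$, and both spirals have diameter at most one.
Hence~\eqref{eq:GH} is equivalent to $\dGH(n^{-m/2}\MM_d,\WS_m)\pto0$, and part~2
follows from Theorem~\ref{thm:main}.

\section{Proof: Set-indexed sums}\label{sec:SI}

In the (SI) setting, we denote the marks by $U_1,\dots,U_n$ and put
\[
  R_n:=\E\Big|\sum_{i\le n}\eps_i\delta_{U_i}\Big|_{\M},\qquad
  r:=\sup_nR_n/\sqrt n\le\sup_n\kappa(n).
\]
By the symmetrization inequalities, \eqref{eq:B} is equivalent to $r<\infty$.

If $r<\infty$, then the spiral has a compact completion. Indeed, consider the
centered Gaussian process with covariance $\mu(A\cap B)$. By the multivariate
central limit theorem, its expected maximum over any finite subclass of $\M$ is
at most $r$. Sudakov's minoration~\cite[Theorem~3.18]{LT91} then shows that a
$t$-separated subset of $(\M,\rho_\mu)$ has at most $\exp(Cr^2/t^2)$ elements.

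\begin{proof}[Proof of Corollary~\ref{cor}, part 3]
If $\kappa(n)$ is bounded, use~\eqref{eq:Dbound} and the preceding paragraph.
Otherwise, choose $n(d)\ge d$ with $\kappa(n(d))^2\ge d$, and apply
Theorem~\ref{thm:main} with $\lambda_d=1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
\emph{Sufficiency.} Assume (d) and $r<\infty$; note that $r>0$. Let
$a_1^*\ge\dots\ge a_n^*$ be the ordered values of $|a_i|$, and let
$a^*_{n+1}=0$. The seminorm $z$ is invariant under permutations and sign changes.
Summation by parts, as in the classical multiplier
inequality~\cite[Lemma~2.9.1]{VW}, gives
\[
  z(a)\le\sum_{k=1}^n(a_k^*-a_{k+1}^*)R_k\le r\sum_{k=1}^nk^{-1/2}a_k^* .
\]
Let $p\ge r^2$ and $x=n\exp(1-p/r^2)\le n$. Then
$\sum_{x<k\le n}1/k\le1+\log(n/x)=p/r^2$. By the Cauchy--Schwarz inequality, the
terms with $k>x$ contribute at most $\sqrt p\,\|a\|$. Therefore
\[
  \eta_p(y)\le r\sum_{k\le x}k^{-1/2}y_k^* .
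\]
Put $L=\sup_d(\E\|X\|^q)^{1/q}$ and $\gamma=1/2-1/q>0$. For $y_i=\|X_i\|$, the
inequality $k(y_k^*)^q\le\sum_iy_i^q$ gives $\E y_k^*\le L(n/k)^{1/q}$. Hence
$\E\eta_p(y)\le rLn^{1/q}x^\gamma/\gamma$, and
\[
  \beta_p\le\frac{rL}{\gamma}\sum_{l\ge0}\exp\big(\gamma(1-2^lp/r^2)\big).
\]
This bound does not depend on $d$ and tends to zero as $p\to\infty$. Letting
first $d\to\infty$ and then $p\to\infty$ in Proposition~\ref{prop:Q}, we get
$n^{-1}\E\sup|Q|\to0$. By Lemma~\ref{lem:R}, $\kappa(n)^2=O(\sqrt n)$. The moment
assumption implies (c), so~\eqref{eq:split} yields $\E\Delta_d\to0$.

\medskip\noindent
\emph{Necessity.} Suppose that $r=\infty$. For each $d$, choose a unit vector
$\theta$ such that $\zeta=\langle X,\theta\rangle$ is not almost surely zero.
Symmetrization and Jensen's inequality give
\[
  2\,\E\Big|\sum_{i\le n}\zeta_i\delta_{U_i}\Big|_{\M}
  \ge\E\Big|\sum_{i\le n}\eps_i|\zeta_i|\delta_{U_i}\Big|_{\M}\ge R_n\,\E|\zeta|.
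\]
Choose $n=n(d)\ge d$ with $n^{-1/2}R_n\E|\zeta|\ge d$. By Lemma~\ref{lem:diam},
the diameter of $n^{-1/2}\MM_d$ tends to infinity in probability, and
so~\eqref{eq:GH} fails.

Suppose instead that $\|\Sigma_d\|\ge b>0$ along a subsequence. Let $\theta$ be a
unit eigenvector for the largest eigenvalue of $\Sigma_d$, and let
$A,B\in\M$ satisfy $\mu(A\triangle B)>0$. For fixed $d$, as $n\to\infty$, the
variable $n^{-1/2}\langle S(A)-S(B),\theta\rangle$ converges in law to a centered
normal variable with variance at least $b\mu(A\triangle B)$. We can therefore
choose $n(d)\ge d$ so that it exceeds $2$ with probability bounded away from zero
along the subsequence. Again~\eqref{eq:GH} fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Part 1.} Let $\zeta$ be independent of $U\sim\mu$, with $\E\zeta^2=1$. If
$B^-\subset A\subset B^+$, then $\zeta\1_A(U)$ lies between
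$\zeta_+\1_{B^-}(U)-\zeta_-\1_{B^+}(U)$ and
$\zeta_+\1_{B^+}(U)-\zeta_-\1_{B^-}(U)$. The $L_2$-distance between these two
functions is $\mu(B^+\setminus B^-)^{1/2}$. The bracketing maximal
inequality~\cite[Theorem~2.14.2]{VW}, with envelope $|\zeta|$, thus gives
\begin{equation}\label{eq:bracket}
  n^{-1/2}\E\sup_{A\in\M}\Big|\sum_{i\le n}\big(\zeta_i\1_A(U_i)-\mu(A)\E\zeta\big)\Big|
  \le C\int_0^1\big(1+\log N_{[\,]}(t^2)\big)^{1/2}dt .
\end{equation}
Take $\zeta=\xi$.

\medskip\noindent
\emph{Part 2.} Here constants may depend on $k$. The class is pointwise
separable, since each member is a decreasing intersection of rational polytopes.
Bronshtein's bound~\cite[Corollary~2.7.9]{VW} states that
$\log N_{[\,]}(\delta)\le C\delta^{-\gamma}$ with $\gamma=(k-1)/2$. For $k=2$,
part~1 applies.

Let $k\ge4$, so that $\gamma>1$, and fix $\delta=2^{-J}$. For each
$0\le j\le J$, fix a minimal cover of $\M$ by $2^{-j}$-brackets. Given $A\in\M$,
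choose a bracket containing $A$ from each cover. Let $A^-$ be the union of their
lower ends and $A^+$ the intersection of their upper ends. The class $\mathcal B$
of all the sets $A^\pm$ has at most $\exp(C\delta^{-\gamma})$ members, and each
of the fixed covers also covers $\mathcal B$. So the integral
in~\eqref{eq:bracket} for $\mathcal B$ is at most
\[
  C\int_0^1\max(t^2,\delta)^{-\gamma/2}dt\le C\delta^{(1-\gamma)/2}.
\]
Moreover, $\mu(A^+\setminus A^-)\le\delta$ and
\[
  \Big|\sum_i\xi_i\1_A(U_i)\Big|\le\Big|\sum_i\xi_i\1_{A^-}(U_i)\Big|
  +\sum_i|\xi_i|(\1_{A^+}-\1_{A^-})(U_i).
\]
Applying~\eqref{eq:bracket} to $\mathcal B$ with $\zeta=\xi$ and with
$\zeta=|\xi|$, we get $\kappa(n)\le C\delta^{(1-\gamma)/2}+\sqrt n\,\delta$. The
choice $\delta\asymp n^{-1/(\gamma+1)}$ gives
$\kappa(n)^2\le Cn^{(k-3)/(k+1)}$.

The lower bound uses the classical construction with caps. For large $n$, the
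closed ball inscribed in the cube has at least $cn^{(k-1)/(k+1)}$ disjoint
relatively open caps with base radius of order $n^{-1/(k+1)}$. Each has volume of
order $1/n$. With probability at least $c$, a given cap contains exactly one
mark, and the sign of that mark is $-1$. Remove all such caps from the ball. The
remaining set is closed and convex, and the sum of signs over the whole ball has
mean zero. Thus $R_n\ge cn^{(k-1)/(k+1)}$, and Lemma~\ref{lem:R} applies.

\medskip\noindent
\emph{Part 3.} Let $M$ be a disjoint union of sets $E_j$, $j\ge1$, where $E_j$
has $2^j$ points of mass $4^{-j}$ each. Let $\M$ consist of all sets contained in
a single $E_j$. Put
\[
  T_j:=n^{-1/2}\sum_{x\in E_j}\Big|\sum_{i\le n}\xi_i\1_{\{U_i=x\}}\Big|.
\]
Then $\E T_j\le1$, and the Efron--Stein inequality gives
$\operatorname{Var}T_j\le\mu(E_j)=2^{-j}$. Hence
$\E\sup_jT_j\le1+(\sum_j\operatorname{Var}T_j)^{1/2}\le2$, and so
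$\kappa(n)\le2$.

On the other hand, the $\mu$-Brownian bridge $\mathbb G$ satisfies
\[
  \E\max_{A\subset E_j}\mathbb G(A)=\sum_{x\in E_j}\E\,\mathbb G(\{x\})_+
  \to(2\pi)^{-1/2},
\]
although $\mu(E_j)\to0$. If $\M$ were Donsker, $\mathbb G$ would have
$\rho_\mu$-continuous paths with an integrable supremum. These expectations would
then tend to zero by dominated convergence.

\medskip\noindent
\emph{Part 4.} Now let $E_j$ have $2^{8j}$ points of equal mass, with
$\mu(E_j)=q_j:=2^{-j}/(j\log2)$. Note that $\sum_{j\ge1}q_j=1$. Let $\M$ consist
of all finite sets that have at most $2^j$ points in $E_j$ for every $j$.

We first check the Donsker property. The sums
$s_x=\sum_{i\le n}\eps_i\1_{\{U_i=x\}}$ are integers, and so
\[
  \E(|s_x|-1)_+^4\le\E(s_x^4-s_x^2)=3n(n-1)\mu(\{x\})^2 .
\]
Summing over $x\in E_j$, we find that
$\E\max_{x\in E_j}|s_x|\le1+2\sqrt n\,4^{-j}$. Let $F_J=\bigcup_{j>J}E_j$. Since
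$q_j\le2^{1-j}/J$ for $j>J$,
\[
  \E\sup_{A\in\M}\Big|\sum_{i\le n}\eps_i\1_{A\cap F_J}(U_i)\Big|
  \le\sum_{j>J}\big(\min(nq_j,2^j)+2^{1-j}\sqrt n\big)\le C\sqrt{n/J}.
\]
By symmetrization, replacing each $A$ by $A\setminus F_J$ changes the process
$\sqrt n(\mu_n-\mu)$ by at most $C/\sqrt J$ in expected supremum norm, uniformly
in $n$. There are only finitely many sets $A\setminus F_J$. The empirical process
is therefore asymptotically tight, and $\M$ is Donsker.

Next take disjoint blocks of indices $I_1,\dots,I_J$, where $I_j$ has $j4^j$
elements, and let $n$ be their total size. Put $a_i=2^{-j}/j$ for $i\in I_j$.
Then $\|a\|^2=H_J:=\sum_{j\le J}1/j$. In a fixed ordering of $E_j$, let $A_j$
consist of the first $2^j$ points $x$ with
$\sum_{i\in I_j}\eps_i\1_{\{U_i=x\}}>0$, or of all such points if there are
fewer.

The number of $i\in I_j$ with $U_i\in E_j$ and $\eps_i=1$ is binomial with mean
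$2^j/(2\log2)>0.7\cdot2^j$. The probability that two marks from $I_j$ coincide at
a point of $E_j$ is at most $C2^{-6j}$. Hence the expected cardinality of $A_j$
is at least $c2^j$ for all $j$.

The set $A=\bigcup_{j\le J}A_j$ belongs to $\M$. For $i\notin I_j$, the term
$\eps_ia_i\1_{A_j}(U_i)$ has mean zero, because $A_j$ depends only on the block
$I_j$. Consequently,
\[
  z(a)\ge\E\sum_{i\le n}\eps_ia_i\1_A(U_i)
  \ge\sum_{j\le J}\frac{2^{-j}}{j}\,c2^j=cH_J .
\]
By Lemma~\ref{lem:type}, $\kappa(n)\ge c\sqrt{H_J}/6$, which is unbounded in $J$.
\end{proof}

\end{document}
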